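# The Santa Fe Bar Problem by Counting: A Short Proof and Its Implications

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeated games, learning, predictivity, rationality, binomial tails, double counting

## Abstract

This paper gives a short, self-contained proof of the main theorem of Greenwald, Mishra, and Parikh on the Santa Fe (*i.e.*, El Farol) bar problem. The theorem concerns $\epsilon$-predictive players who share one point of indifference and toss a fair coin when their beliefs are within $2\epsilon$ of it. If $\epsilon$ is small and the capacity lies outside an explicit window around half the population, then the true probability of an undercrowded bar eventually stays more than $\epsilon$ away from that point. The proof consists of one count, one induction, and one triangle inequality. It needs no consensus lemma, no convergence of beliefs, no rationality, and no cited tail bound, and it narrows the excluded window.

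## 1 Introduction

The *Santa Fe bar problem* (SFBP) is due to Arthur [2]. The situation is as follows:

> *Every week, each of $N$ people chooses privately between visiting a bar and staying in. The visit is worthwhile if at most $c$ people make it, and is regretted otherwise. Everyone must forecast this week's crowd from the attendance of earlier weeks.*

A shared forecast tends to refute itself: if all expect room, there is none, and if all expect a crush, nobody comes. The one apparent escape is a forecast that leaves everyone nearly indifferent. Greenwald, Mishra, and Parikh [7, Theorem 2.2] close this escape for accurate forecasters who have identical payoffs and toss fair coins when nearly indifferent, provided that $c$ is not too close to $N/2$.

The reason can be seen within a single week. Either everybody is nearly indifferent, or somebody is not. In the first case the attendance is the number of heads in $N$ tosses, and a count shows that the chance of finding room is far from the point of indifference. In the second case one forecast is far from that point, and since the forecast is accurate, so is the truth.

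### 1.1 Overview

Section 2 turns this observation into a proof. The whole argument is Lemma 2.1 together with Theorem 2.1. The rest of that section derives the conflict with rationality and finds the exact range of $\epsilon$. Section 3 treats Arthur's numerical example.

The only earlier proof of the theorem known to us is the original one [7]; the negative result is also a subject of Greenwald's dissertation [6]. That proof first shows that the players reach consensus. It then uses rationality to locate the limit of their beliefs, assuming one exists. Finally, it cites two multiplicative forms of the Chernoff bound [3], one for each tail. The present proof removes the first two steps and replaces the third by the inequality

$$N\,F(j)\le(2j+1)\,F(j+1),$$

where $F$ is the distribution function of the number of heads. The only fact used about the exponential, beyond its monotonicity and algebra, is $1+x\le e^x$. Related conflicts between prediction and optimization, in other models, are established by Foster and Young [5] and Nachbar [11]. Farago, Greenwald, and Hall [4] study adaptive agents in SFBP by simulation.

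The tail bound in Lemma 2.1 is classical, and its derivation here has clear ancestors. Counting pairs of a set and an element goes back to Sperner [12]. Lovász, Pelikán, and Vesztergombi [9] bound the binomial tail by estimating a single coefficient and then comparing sums. Closest is the work of Arratia and Baxendale [1], who iterate one-step inequalities between tail probabilities. For fair coins, their Lemma 2.1 gives the inequality above with $2j+2$ in place of $2j+1$, while their Gaussian bound is derived from a moment generating function. With $2j+1$, the exponents add up to a square, and the constant required in [7] appears directly. By comparison, the proofs surveyed by Mulzer [10] that reach this constant pass through a relative entropy bound and a series estimate, and Kuszmaul's combinatorial proof [8] gives up a constant factor in the exponent.

## 2 Theoretical Implications

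This section recalls the model of [7], analyzes a week in which everyone tosses a coin, and deduces the theorem.

### 2.1 Formalization

The players are $\mathcal N=\{1,\dots,N\}$, and the capacity is an integer $c$ with $0<c<N$. The bar is *undercrowded* if at most $c$ players attend. In the *uniform* SFBP there is a common value $\alpha\in(0,1)$. Attending pays $\alpha$ if the bar is undercrowded and $\alpha-1$ if it is not, and staying home pays $0$.

At time $t$, player $n$ forms from the history a belief $p_n^t\in[0,1]$ that the bar will be undercrowded. No restriction is placed on how this is done. The player values attendance at

$$p_n^t\alpha-(1-p_n^t)(1-\alpha)=p_n^t-p^*,\qquad\text{where } p^*=1-\alpha .$$

Given the history, the players randomize independently, and $p_0^t$ denotes the resulting probability that the bar is undercrowded. All statements refer to a fixed path of play. Thus, if the hypotheses hold almost surely, so do the conclusions.

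**Definition 2.1** *Player $n$ is* $\epsilon$-predictive *iff* $\limsup_{t\to\infty}|p_n^t-p_0^t|<\epsilon$.

This includes the definition in [7], which is written with an ordinary limit.

**Definition 2.2** *Player $n$ follows the* fair-coin rule *iff she attends with probability $1/2$ whenever* $|p_n^t-p^*|<2\epsilon$. *This range of beliefs is called the* band.

**Definition 2.3** *Player $n$ is* rational *iff she always plays a best reply: she attends when $p_n^t>p^*$ and stays home when $p_n^t<p^*$.*

### 2.2 Fair-Coin Play

If all players toss fair coins, the set of those who attend is a uniformly random subset of $\mathcal N$. Let $V(j)$ be the number of subsets with at most $j$ members, and let $F(j)=V(j)/2^N$. The bar is then undercrowded with probability $F(c)$.

**Lemma 2.1** *If $j$ is an integer with $0\le j\le N/2$, and $d=N/2-j$, then* $F(j)\le e^{-d^2/N}$.

**Proof 2.1** There are $N\,V(j)$ pairs $(A,n)$ with $A\subseteq\mathcal N$, $|A|\le j$, and $n\in\mathcal N$. At most $j\,V(j)$ of them have $n\in A$. Each of the others is determined by the set $A\cup\{n\}$ and its member $n$, so there are at most $(j+1)V(j+1)$ of these. Since $V(j)\le V(j+1)$,

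$$N\,F(j)\le(2j+1)\,F(j+1).$$

Now induct on $d$ in steps of $1$. For $d=0$ there is nothing to prove. For $d=1/2$, pairing each set with its complement gives $F(j)=1/2<1-1/(4N)\le e^{-1/(4N)}$. For $d\ge1$,

$$F(j)\le\Big(1-\frac{2d-1}{N}\Big)F(j+1)\le e^{-(2d-1)/N}\,e^{-(d-1)^2/N}=e^{-d^2/N}.\qquad\square$$

### 2.3 Predictive Learning

We can now prove the main theorem.

**Theorem 2.1** *In the uniform* SFBP*, let $\epsilon>0$, and let all players be $\epsilon$-predictive and follow the fair-coin rule. Assume that either*

$$c\le N/2-\sqrt{[1+\ln(1/(1-\alpha))]N}\quad\textit{and}\quad\epsilon<(1-1/e)(1-\alpha),\tag{L}$$

*or*

$$c\ge N/2+\sqrt{[1+\ln(1/\alpha)]N}\quad\textit{and}\quad\epsilon<(1-1/e)\,\alpha.\tag{H}$$

*Then*

$$\liminf_{t\to\infty}|p_0^t-p^*|>\epsilon .$$

**Proof 2.2** Under (L), Lemma 2.1 gives $F(c)\le(1-\alpha)/e<p^*-\epsilon$. Under (H), taking complements and applying the lemma gives $1-F(c)\le F(N-c)\le\alpha/e<\alpha-\epsilon$, so $F(c)>p^*+\epsilon$. In both cases,

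$$|F(c)-p^*|>\epsilon.\tag{1}$$

Let $\delta_t=\max_{n\in\mathcal N}|p_n^t-p_0^t|$. As there are finitely many players, $\limsup_t\delta_t<\epsilon$. If every belief at time $t$ lies in the band, then $p_0^t=F(c)$. Otherwise some player has $|p_n^t-p^*|\ge2\epsilon$, and so $|p_0^t-p^*|\ge2\epsilon-\delta_t$. Therefore

$$\liminf_{t\to\infty}|p_0^t-p^*|\ \ge\ \min\Big\{|F(c)-p^*|,\ 2\epsilon-\limsup_{t\to\infty}\delta_t\Big\}\ >\ \epsilon.\qquad\square$$

This is Theorem 2.2 of [7] at full strength, as the following comparison shows.

- *Capacity.* The two capacity conditions are printed in [7] with "and" between them. They cannot hold together, and the proof there treats them as alternatives. The lower threshold is the one in (L). The upper threshold is $N/2+\sqrt{\tfrac32[1+\ln(1/\alpha)]N}$, so (H) is a weaker requirement.
- *Accuracy.* The proof in [7] takes $\epsilon$ small enough that $(1-\alpha)/e<1-\alpha-\epsilon$ in the first case and $\alpha/e<\alpha-\epsilon$ in the second. These are exactly the bounds in (L) and (H). Section 2.4 shows that some bound is necessary.
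- *Rationality.* It is assumed in [7] and is not needed here.
- *Limits.* The conclusion in [7] is written with a limit whose existence is taken for granted. Theorem 2.1 gives that inequality whenever the limit exists, and also covers sequences that do not converge.

Rationality enters only in the next statement, which corresponds to Corollary 2.1 of [7] but does not assume that beliefs converge. A coin toss is an exact best reply only at $p^*$, so we allow for two readings: rationality may be required everywhere, or only outside the band.

**Corollary 2.1** *In the uniform* SFBP*, assume* (L) *or* (H)*, and let all players follow the fair-coin rule. There is an $\epsilon_0>0$, depending only on $N$, $c$, and $\alpha$, such that the players cannot all be $\epsilon$-predictive if either*

(a) *they are all rational, or*

(b) *they all play best replies outside the band, and $\epsilon\le\epsilon_0$.*

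**Proof 2.3** Suppose they are all $\epsilon$-predictive. By Theorem 2.1, there is a time $t$ at which

$$|p_n^t-p_0^t|<\epsilon<|p_0^t-p^*|\qquad\text{for all } n\in\mathcal N.$$

Every belief then lies strictly on the same side of $p^*$ as $p_0^t$.

*Case (a).* If $p_0^t>p^*$, everyone attends, so $p_0^t=0$. If $p_0^t<p^*$, nobody attends, so $p_0^t=1$. Both are contradictions.

*Case (b).* Each player attends with probability $0$, $1/2$, or $1$. The probabilities of an undercrowded bar under such profiles form a finite set $P$, which depends only on $N$ and $c$. Let $3\epsilon_0$ be the distance from $p^*$ to $P\setminus\{p^*\}$. Since $p_0^t\ne p^*$, we have $|p_0^t-p^*|\ge3\epsilon$, so every belief is outside the band. All players therefore play best replies at time $t$, and the argument of case (a) applies. $\square$

Thus, under (a) or (b), no play meets all the hypotheses of the theorem. Even a reading of [7] that asserts the existence of the limit then follows, vacuously. Theorem 2.1 itself is not vacuous: its behavioral hypotheses are met by players who always believe $F(c)$ and always toss fair coins.

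### 2.4 Generalizations

Conditions (L) and (H) were used only to obtain inequality (1). That inequality is the exact criterion.

**Theorem 2.2** *Fix a uniform* SFBP *and $\epsilon>0$. The conclusion of Theorem 2.1 holds for all populations of $\epsilon$-predictive players who follow the fair-coin rule iff $\epsilon<|F(c)-p^*|$. If $\epsilon>|F(c)-p^*|$, it fails even for some such population of rational players.*

**Proof 2.4** Sufficiency is the second paragraph of Proof 2.2. For necessity, let everyone always toss a fair coin, so that $p_0^t=F(c)$. The conclusion then fails whenever $\epsilon\ge|F(c)-p^*|$. With constant beliefs $F(c)$, these players are $\epsilon$-predictive. If $\epsilon>|F(c)-p^*|$, then with constant beliefs $p^*$ they are both $\epsilon$-predictive and rational. $\square$

It follows that no proof of the theorem in [7] can avoid establishing a Gaussian tail bound. Take $0<c<N/2$ and choose $\alpha=1-F(c)$, so that $p^*=F(c)$. The rational players just constructed violate the conclusion for every $\epsilon>0$. The theorem therefore forces the capacity inequality in (L) to fail, which says that

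$$F(c)<e\cdot e^{-(N/2-c)^2/N}.$$

Up to the factor $e$, this is Lemma 2.1, the only lemma in our proof.

## 3 Practical Implications

Consider Arthur's numbers, $N=100$ and $c=60$, with $\alpha=1/2$. The theorem in [7] requires $c\le36$ or $c\ge66$, and Theorem 2.1 requires $c\le36$ or $c\ge64$, so neither covers this example. Lemma 2.1, however, gives

$$1-F(60)=F(39)\le e^{-1.21}<0.3 .$$

Hence $F(60)-p^*>1/5$, and Theorem 2.2 applies for every $0<\epsilon\le1/5$. For such $\epsilon$, if the players are $\epsilon$-predictive and follow the fair-coin rule, the chance of finding room eventually stays more than $\epsilon$ away from $1/2$. By case (a) of Proof 2.3, these players cannot all be rational.

## 4 Conclusion

This paper reproved the theorem of Greenwald, Mishra, and Parikh for the uniform SFBP under the fair-coin rule, over the full range of capacities and accuracies treated in their proof. The game-theoretic part is a dichotomy within a single period, and the probabilistic part is a count of pairs followed by an induction. Consensus and convergence of beliefs play no role, and rationality is needed only to pass from the theorem to the impossibility of prediction.

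## References

[1] R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields*, 162:411–429, 2015. arXiv:1306.0157.

[2] W.B. Arthur. Inductive reasoning and bounded rationality. *American Economic Review*, 84(2):406–411, 1994.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[4] J. Farago, A. Greenwald, and K. Hall. Fair and efficient solutions to the Santa Fe bar problem. 2002. Available at cs.brown.edu/people/amy/papers/julie.pdf.

[5] D.P. Foster and H.P. Young. On the impossibility of predicting the behavior of rational agents. *Proceedings of the National Academy of Sciences*, 98(22):12848–12853, 2001.

[6] A. Greenwald. *Learning to Play Network Games: Does Rationality Yield Nash Equilibrium?* Ph.D. Dissertation, New York University, May 1999.

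[7] A. Greenwald, B. Mishra, and R. Parikh. The Santa Fe bar problem revisited: Theoretical and practical implications. Manuscript, December 1998.

[8] W. Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

[9] L. Lovász, J. Pelikán, and K. Vesztergombi. *Discrete Mathematics: Elementary and Beyond.* Springer, New York, 2003.

[10] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[11] J. Nachbar. Prediction, optimization, and learning in repeated games. *Econometrica*, 65:275–309, 1997.

[12] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27:544–548, 1928.
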